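# Adaptive confidence intervals for additive regression functions under shape constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals are studied for the value at a point of an additive function whose $d$ components are monotone, convex or, more generally, $k$-monotone. The benchmark at a given function is the smallest expected length there of any interval with guaranteed coverage over the class. For one monotone or convex component, a single interval is known to attain this benchmark at every function up to a constant. We show that the best possible factor for $d$ components is of exact order $d^{1/6}$ in the monotone case and $d^{1/10}$ in the convex case. For general $k$ only the parity matters: the order is $d^{1/6}$ for odd $k$ and $d^{1/10}$ for even $k$. An interval attaining these factors is constructed, and all bounds are nonasymptotic.

## 1. Introduction

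Shape constraints provide one of the few settings in which the length of a nonparametric confidence interval can reflect the function at hand. Over Lipschitz classes, guaranteed coverage essentially rules this out [Low (1997), Cai and Low (2004a)]. Under monotonicity or convexity much more is possible [Hengartner and Stark (1995), Dümbgen (2003)]. In particular, Cai, Low and Xia (2013) constructed, for each of these two classes, one interval whose expected length is within a constant factor of the smallest possible at *every* function in the class.

The usual way to carry univariate theory over to many covariates is to assume additivity. It is therefore natural to ask whether adaptation to individual functions is preserved when functions are added. Let $I=(-\frac12,\frac12)$ and consider the white noise model
$$
dY(x)=f(x)\,dx+n^{-1/2}\,dW(x),\qquad f(x)=\sum_{j=1}^d f_j(x_j),\qquad x\in I^d. \tag{1}
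$$
Let $F_1$ be the class of nondecreasing square integrable functions on $I$. For $k\ge2$, let $F_k$ be the class of square integrable functions with a convex $(k-2)$th derivative. Write $F_{k,d}$ for the functions in (1) with every $f_j\in F_k$.

Let $\mathcal I_\alpha(\mathcal F)$ be the collection of possibly randomized intervals that cover $f(0)$ with probability at least $1-\alpha$ for all $f\in\mathcal F$. With $L$ denoting length, the benchmark of Cai, Low and Xia is
$$
L^*_\alpha(f,\mathcal F)=\inf_{\mathrm{CI}\in\mathcal I_\alpha(\mathcal F)}E_fL(\mathrm{CI}). \tag{2}
$$
The price of adapting to every function is
$$
\rho_\alpha(k,d)=\inf_{\mathrm{CI}\in\mathcal I_\alpha(F_{k,d})}\ \sup_{f\in F_{k,d}}\frac{E_fL(\mathrm{CI})}{L^*_\alpha(f,F_{k,d})}. \tag{3}
$$
Adding univariate adaptive intervals already loses a factor of order $\sqrt d$ at $f=0$. We prove that, for fixed $k$ and $\alpha$ and uniformly in $n$,
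$$
\rho_\alpha(k,d)\asymp
\begin{cases} d^{1/6}, & k\text{ odd},\\ d^{1/10}, & k\text{ even}.\end{cases} \tag{4}
$$

The price arises because biases add linearly while standard deviations add in squares. The benchmark therefore uses bandwidths at which the bias of an individual component is below the noise level, and the data cannot identify these bandwidths. The shape constraint limits the resulting loss.

Earlier work on additive models under shape constraints includes the oracle property of Mammen and Yu (2007), the consistency theory of Chen and Samworth (2016) and the asymptotic intervals for components of Ren (2026). These results concern fixed $d$. Function-specific benchmarks for the minimum and minimizer of a convex function are studied by Cai, Chen and Zhu (2024), and in additive models by Chen (2022). For coordinatewise monotone functions, Deng, Han and Zhang (2021) give asymptotic intervals and Kwon and Kwon (2020) adapt over Hölder classes. Pointwise asymptotics under $k$-monotonicity are developed by Balabdaoui and Wellner (2007). We know of no earlier result that determines the growth of (3), even for $k=1$.

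Section 2 evaluates the benchmark and gives the lower bound in (4). Section 3 constructs and analyzes the interval. Section 4 discusses related problems, and Section 5 contains the proofs.

Throughout, $0<\alpha\le0.2$, $z_\alpha$ is the upper $\alpha$ quantile of the standard normal law, and $\varepsilon=z_\alpha/\sqrt n$. Positive constants $c,C$, and from now on those implicit in $\asymp$, depend only on $k$. We write
$$
k=2m+\kappa,\qquad \kappa\in\{1,2\},\qquad q=2-1/\kappa .
$$

## 2. Benchmark and lower bounds for additive functions

### 2.1. The benchmark

The local modulus of continuity of Cai and Low (2015) is
$$
\omega(\varepsilon,f,\mathcal F)=\sup\{|g(0)-f(0)|:\ g\in\mathcal F,\ \|g-f\|_2\le\varepsilon\}.
$$
As in Donoho (1994), it corresponds to a trade-off between bias and variance. We first make the bias explicit.

The $k$th distributional derivative of $g\in F_k$ is a nonnegative measure $\mu_g$, finite on compact subsets of $I$. Let $\mathcal Q_h$ be the set of monic polynomials of degree $m$ with all zeros in $[-h,h]$. For $0<h\le1/8$, set
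$$
\beta_g(h)=\min_{Q\in\mathcal Q_h}\int_{|s|<h}Q^2\,d\mu_g,\qquad b_g(h)=h^{\kappa-1}\beta_g(h). \tag{5}
$$
For $k\le2$ we have $Q=1$. Thus $b_g(h)$ is the increase of $g$ over $(-h,h)$ when $k=1$, and $h$ times the increase of its slope when $k=2$.

For a monic polynomial $Q$ of degree $m$, let $Q_{[h]}$ be obtained by moving each zero to the nearest point of $[-h,h]$. Then $|Q_{[h]}|\le|Q|$ on $[-h,h]$. Hence the minimum in (5) may be taken over all monic polynomials of degree $m$, and $\beta_g$ and $b_g$ are nondecreasing.

For $f\in F_{k,d}$, write $b_j=b_{f_j}$ and
$$
R(\mathbf h,f)=\sum_j b_j(h_j)+\varepsilon\Big(\sum_j\frac1{h_j}\Big)^{1/2},\qquad R(f)=\inf_{\mathbf h\in(0,1/8]^d}R(\mathbf h,f). \tag{6}
$$
Let $\ell=(\ell_1,\dots,\ell_d)$ be the vector of univariate benchmarks $\ell_j=L_\alpha^*(f_j,F_k)$.

**Theorem 1.** *For every $f\in F_{k,d}$,*
$$
L^*_\alpha(f,F_{k,d})\asymp\omega(\varepsilon,f,F_{k,d})\asymp R(f), \tag{7}
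$$
*and*
$$
c\|\ell\|_2\le L^*_\alpha(f,F_{k,d})\le C\|\ell\|_q. \tag{8}
$$

### 2.2. Examples

**Example 1.** Let $k=1$, $f(x)=\sum_jx_j$ and $\varepsilon\le1$. Then $b_j(h)=2h$, and the benchmark is of order $d^{2/3}\varepsilon^{2/3}$, whereas $\sum_j\ell_j\asymp d\varepsilon^{2/3}$. The best bandwidths are smaller than the univariate ones by a factor of order $d^{1/3}$.

**Example 2.** Let $k=1$. Suppose about $d^{2/3}$ components consist of one step of height $n^{-1/2}$ at distance $d^{-1/3}$ from the origin, and the others vanish. Using narrow windows only for the components with a step gives $R(f)\asymp\varepsilon\sqrt d$. Moving all the steps to the other side of the origin changes $f(0)$ by about $d^{2/3}n^{-1/2}$. The proof of Theorem 2 shows that a change of this order cannot be detected reliably when the components with a step are unknown. This is the source of the exponent $\frac23-\frac12=\frac16$.

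**Example 3.** Let $k=3$ and
$$
g_0(t)=\frac{t_+^2}{h^2},\qquad g(t)=\frac{(t-h)_+^2+(t+h)_+^2}{2h^2}.
$$
Since $\mu_{g_0}$ has only one atom, $b_{g_0}\equiv0$. Outside $[-h,h]$, the difference $g-g_0$ is a unit step. Thus $F_3$ can imitate the steps of Example 2, although its members are continuously differentiable. In general, $m$ atoms cost nothing in (5), and splitting them produces a step for odd $k$ and a kink for even $k$.

### 2.3. A lower bound for adaptive intervals

For $d^{1/2}\le A\le d^{1/q}$, define
$$
\mathcal G(A)=\Big\{f\in F_{k,d}:\ L^*_\alpha(f,F_{k,d})\le C_0A\varepsilon,\ \ \max_j\ell_j\le C_0\varepsilon\Big\},
$$
where $C_0$ is a sufficiently large constant depending on $k$. By (8), this range of $A$ covers all possible orders of the benchmark when every $\ell_j\asymp\varepsilon$.

**Theorem 2.** *For $d^{1/2}\le A\le d^{1/q}$, every $\mathrm{CI}\in\mathcal I_\alpha(\mathcal G(A))$ satisfies*
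$$
\sup_{f\in\mathcal G(A)}E_fL(\mathrm{CI})\ge c\,n^{-1/2}A^{2/(2\kappa+1)}d^{\kappa/(2\kappa+1)}. \tag{9}
$$
*The same bound holds for the maximum mean absolute error over $\mathcal G(A)$ of any estimator of $f(0)$.*

In particular, (9) applies to every interval with guaranteed coverage over $F_{k,d}$.

## 3. Confidence procedure

### 3.1. Construction

We first separate the components. Normalize them so that $\int f_j=0$ for $j\ge2$. For $u\in L_2(I)$, write $\bar u=\int u$ and put
$$
Y_1(u)=\int u(x_1)\,dY(x),\qquad Y_j(u)=\int\{u(x_j)-\bar u\}\,dY(x)+\bar u\,n^{-1/2}Z_j\quad(j\ge2),
$$
where the $Z_j$ are auxiliary independent standard normal variables. The $Y_j$ are independent white noise observations of the $f_j$, each with noise level $n^{-1/2}$.

By adding independent Gaussian noise and rotating [see Nemirovski (2000)], we obtain three independent copies $Y^{(1)}_j,Y^{(2)}_j,Y^{(3)}_j$ with noise level $(3/n)^{1/2}$. The randomization is removed in Remark 1.

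As in Cai, Low and Xia (2013), we build a family of intervals from linear estimators with biases of known sign, and then select one of them. Fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $\chi_h(s)=\chi(s/h)$ and
$$
\varphi_t(s)=(t-s)_+^{k-1}/(k-1)!,
$$
where $(t-s)_+^0=1\{s<t\}$.

For $Q\in\mathcal Q_r$, let $H_{t,Q}$ be the polynomial of degree less than $2m$ that interpolates $\varphi_t$ at the zeros of $Q^2$, counted with multiplicity. If $m=0$, take $H_{t,Q}=0$. The weak derivative $\varphi_t^{(2m)}(s)$ equals $(t-s)_+^{\kappa-1}$. The Hermite remainder formula, applied to smooth approximations of $\varphi_t$, therefore gives
$$
|\varphi_t(s)-H_{t,Q}(s)|\le(r+|t|)^{\kappa-1}Q(s)^2,\qquad |s|\le r. \tag{10}
$$
For $m=0$ this is immediate. Such use of interpolation comes from the Chebyshev–Markov–Stieltjes theory of moments; see Karlin and Studden (1966).

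For $0<h\le1/8$ and $Q\in\mathcal Q_h$, define
$$
K_{h,Q}=(-1)^k\big[\chi_h(H_{0,Q}-\varphi_0)\big]^{(k)},\qquad J_{h,Q}=(-1)^kh^{\kappa-1}\big[\chi_hQ^2\big]^{(k)},
$$
where the first expression is the ordinary derivative away from the origin.

**Lemma 1.** *Both kernels have $L_2$ norm at most $Ch^{-1/2}$. For every $g\in F_k$,*
$$
\Big|\int K_{h,Q}\,g-g(0)\Big|\le\int J_{h,Q}\,g=h^{\kappa-1}\int\chi_hQ^2\,d\mu_g. \tag{11}
$$

Given bandwidths $h_j\le 1/8$ and polynomials $Q_j\in\mathcal Q_{h_j}$, let
$$
\delta=\sum_jY^{(3)}_j(K_{h_j,Q_j}),\qquad \xi=\sum_jY^{(3)}_j(J_{h_j,Q_j}).
$$
Let $v_\pm$ be the known standard deviation of $\delta\pm\xi$, and set
$$
\mathrm{CI}(\mathbf h,\mathbf Q)=[\delta-\xi-z_{\alpha/2}v_-,\ \delta+\xi+z_{\alpha/2}v_+]. \tag{12}
$$
The interval is empty if its endpoints are reversed.

**Proposition 1.** *The interval (12) belongs to $\mathcal I_\alpha(F_{k,d})$, and its expected length is at most*
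$$
2E_f\xi+C\varepsilon\Big(\sum_j1/h_j\Big)^{1/2}.
$$

The selection has three steps. The first finds the scale at which each component becomes distinguishable from noise. Let $\mathcal H=\{2^{-i}:i\ge3\}$. For $h\in\mathcal H$ and $Q\in\mathcal Q_h$, put
$$
D_j(h,Q)=\max_{0\le i\le m}h^{\kappa-1+m-i}\Big|\int\chi_h(s)s^iQ(s)\,d\mu_{f_j}(s)\Big|.
$$
Define $\hat D_j(h,Q)$ by replacing each integral with its unbiased estimate $(-1)^kY_j^{(1)}\big([\chi_hs^iQ]^{(k)}\big)$. Let $(\hat h_j,\hat Q_j)$ be a measurable minimizer in
$$
\hat\tau_j=\min_{h\in\mathcal H,\ Q\in\mathcal Q_h}\big\{\hat D_j(h,Q)+\varepsilon h^{-1/2}\big\}. \tag{13}
$$

The second step distributes a total variance of order $S^2$ among the components. Let
$$
T=\sum_j\hat\tau_j^q,\qquad \mathcal S=\{2^i\|\hat\tau\|_2:i\ge0\}.
$$
For $S\in\mathcal S$, define
$$
\frac{\varepsilon^2}{h_j(S)}=\hat\tau_j^2+S^2\Big(\frac{\hat\tau_j^q}{T}+\frac1d\Big),\qquad Q_j(S)=(\hat Q_j)_{[h_j(S)]}. \tag{14}
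$$
Note that $h_j(S)\le\varepsilon^2/\hat\tau_j^2\le\hat h_j$ and $\sum_j\varepsilon^2/h_j(S)\le3S^2$.

The third step chooses $S$ from a pooled estimate of the bias:
$$
\hat S=\mathop{\rm argmin}_{S\in\mathcal S}\{\xi'(S)_++S\},\qquad \xi'(S)=\sum_jY_j^{(2)}\big(J_{h_j(S),Q_j(S)}\big). \tag{15}
$$
The final interval is $\mathrm{CI}_*=\mathrm{CI}(\mathbf h(\hat S),\mathbf Q(\hat S))$.

### 3.2. Analysis of the confidence interval

Let
$$
w_j=\min_{h\in\mathcal H}\{b_j(h)+\varepsilon h^{-1/2}\}.
$$
Rounding bandwidths down shows that $R(f_j)\le w_j\le\sqrt2R(f_j)$. Hence $w_j\asymp\ell_j$ by Theorem 1 with $d=1$. The next lemma shows that the first step incurs no logarithmic loss.

**Lemma 2.** *We have $E\hat\tau_j^4\le Cw_j^4$. Moreover, $D_j(\hat h_j,\hat Q_j)\le\Gamma_j\hat\tau_j$, where $\Gamma_j$ is determined by $f$ and the first copy, and $E\Gamma_j^2\le C$.*

When $k\ge3$ there is a further difficulty. The polynomial $\hat Q_j$ is learned at one scale and then used at much smaller scales, where it cannot be checked against the data. The following lemma compares it with the best polynomial at any intermediate scale.

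**Lemma 3.** *Let $\nu$ be a finite measure on $[-1,1]$. Suppose that $P\in\mathcal Q_1$ and $|\int s^iP\,d\nu|\le D$ for $0\le i\le m$. Then $\int P^2d\nu\le CD$. Moreover, for $0<h\le h'\le1$ and $Q\in\mathcal Q_1$,*
$$
\int_{|s|<h}P_{[h]}^2\,d\nu\le C\int_{|s|<h'}Q^2\,d\nu+CD\,\frac h{h'}.
$$

These lemmas lead to the main result.

**Theorem 3.** *The interval $\mathrm{CI}_*$ belongs to $\mathcal I_\alpha(F_{k,d})$. For every $f\in F_{k,d}$,*
$$
E_fL(\mathrm{CI}_*)\le C\,L^*_\alpha(f,F_{k,d})^{2/(2\kappa+1)}\,\|\ell\|_q^{(2\kappa-1)/(2\kappa+1)}. \tag{16}
$$
*If $k\le2$ and $b_1=\dots=b_d$, then also $E_fL(\mathrm{CI}_*)\le CL^*_\alpha(f,F_{k,d})$.*

The bound (16) is of order $(L^*_\alpha)^{2/3}\|\ell\|_1^{1/3}$ for odd $k$ and $(L_\alpha^*)^{2/5}\|\ell\|_{3/2}^{3/5}$ for even $k$. For fixed $\alpha$, it matches (9) on all the classes $\mathcal G(A)$ simultaneously. The last assertion shows that, in the monotone and convex cases, the same interval pays no price when the components have a common shape.

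**Corollary 1.** *For all $k,d\ge1$ and $n>0$,*
$$
c\,z_\alpha^{-1}d^{1/(4\kappa+2)}\le\rho_\alpha(k,d)\le C\,d^{1/(4\kappa+2)}.
$$

The lower bound is Theorem 2 with $A=\sqrt d$. The upper bound follows from (8), (16) and $\|\ell\|_q\le d^{1/(4\kappa-2)}\|\ell\|_2$. This establishes (4).

**Remark 1.** To remove the randomization, construct $\mathrm{CI}_*$ with $\alpha/3$ in place of $\alpha$ and report the convex hull of
$$
\{t:\mathsf P(t\in\mathrm{CI}_*\mid Y)\ge2/3\}.
$$
By Markov's inequality, its coverage is at least $1-\alpha$. Any two points of this set both lie in $\mathrm{CI}_*$ with conditional probability at least $1/3$, so the hull has length at most $3E\{L(\mathrm{CI}_*)\mid Y\}$. By (7), the change of level affects only the constants.

## 4. Discussion

### 4.1. Point estimation

By Lemma 1 and the proof of Theorem 3, the estimator $\delta$ used in $\mathrm{CI}_*$ has mean absolute error bounded by the right side of (16). Combining this with Theorems 1 and 2 at a fixed level $\alpha$ gives
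$$
\inf_{\hat\theta}\sup_{f\in F_{k,d}}\frac{E_f|\hat\theta-f(0)|}{\omega(n^{-1/2},f,F_{k,d})}\asymp d^{1/(4\kappa+2)}.
$$
Thus the same price is paid without any coverage requirement.

### 4.2. Other models

The proofs also apply when $d$ curves are observed independently at a common noise level and the target is the sum of their values at a point. The centering of the components is then unnecessary.

The lower bound uses coverage only at finitely many functions, each equal to $n^{-1/2}$ times a bounded function that does not depend on $n$. A known bound on $\sup|f|$ therefore does not remove the price when $n$ is large.

We have not treated discrete or correlated designs, nor determined the sharp dependence of (3) on $\alpha$ and $k$.

## 5. Proofs

We use repeatedly that $n^{-1/2}\le C\varepsilon$ and $z_{\alpha/2}\le Cz_\alpha$.

### 5.1. Proof of Lemma 1

The equality in (11) follows from the definition of $\mu_g$. Write $H=H_{0,Q}$ and $K=K_{h,Q}$.

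Suppose $k\ge2$. Since $(-1)^k\varphi_0^{(k)}$ is the unit mass at $0$, the distribution $(-1)^k[\chi_h(H-\varphi_0)]^{(k)}$ equals $K$ minus this unit mass. Apply it to mollifications of $g$. Since $g$ and $\varphi_0$ are continuous, passing to the limit gives
$$
\int Kg-g(0)=\int\chi_h(H-\varphi_0)\,d\mu_g .
$$
Now (11) follows from (10).

If $k=1$, integration by parts gives $\int Kg=g(0-)-\int_{s<0}\chi_h\,d\mu_g$. Hence $0\le g(0)-\int Kg\le\int_{s\le0}\chi_h\,d\mu_g$, and (11) holds again.

For $Q\in\mathcal Q_1$, the coefficients of $Q$ are bounded, and by (10) so are those of $H_{0,Q}$. By scaling, both kernels are bounded by $C/h$ and supported in $[-h,h]$. ∎

### 5.2. Proof of Lemma 2

Drop the index $j$ and write $\sigma_h=\varepsilon h^{-1/2}$. For $Q\in\mathcal Q_h$, the function $h^{\kappa-1+m-i}\chi_hs^iQ$ is a combination, with bounded coefficients, of the functions
$$
h^{k-1}\chi(s/h)(s/h)^l,\qquad 0\le l\le2m.
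$$
Their $k$th derivatives have $L_2$ norm at most $Ch^{-1/2}$. Hence there are variables $\zeta_h\ge0$ such that
$$
\sup_{Q\in\mathcal Q_h}|\hat D(h,Q)-D(h,Q)|\le\sigma_h\zeta_h,\qquad E\zeta_h^4\le C.
$$

Let $h_*$ attain $w$. Let $Q_*$ minimize $\int\chi_{h_*}Q^2d\mu$ over monic polynomials of degree $m$. Moving the zeros shows that the minimum is attained in $\mathcal Q_{h_*}$. The first order conditions give $\int\chi_{h_*}s^iQ_*\,d\mu=0$ for $i<m$. Therefore
$$
D(h_*,Q_*)=h_*^{\kappa-1}\int\chi_{h_*}Q_*^2\,d\mu\le b(h_*),
$$
and
$$
\sigma_{\hat h}\le\hat\tau\le w(1+\zeta_{h_*}). \tag{17}
$$
This proves the first assertion.

For any $h\in\mathcal H$ and $Q\in\mathcal Q_h$, the coefficient of $s^i$ in $Q$ is at most $Ch^{m-i}$ in absolute value. Thus
$$
D(h,Q)\ge ch^{\kappa-1}\int\chi_hQ^2d\mu\ge c\,b(h/2).
$$
It follows that $D(h,Q)+\sigma_h\ge c_1w$ for a constant $c_1>0$.

Now take $(h,Q)=(\hat h,\hat Q)$, so that $D(h,Q)+\sigma_h\le\hat\tau+\sigma_h\zeta_h$. If $\sigma_h\zeta_h\le c_1w/2$, then $D(h,Q)\le2\hat\tau$. Otherwise we use $D(h,Q)\le(1+\zeta_h)\hat\tau$ and observe that, by (17), both entries of the minimum below are at least $1$ at $h=\hat h$. We may therefore take
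$$
\Gamma=2+\sum_{h\in\mathcal H}\zeta_h\min\Big\{\frac{2\sigma_h\zeta_h}{c_1w},\ \frac{w(1+\zeta_{h_*})}{\sigma_h}\Big\}.
$$
The term indexed by $h$ has root mean square at most $C\min(\sigma_h/w,w/\sigma_h)$. The $\sigma_h$ form a geometric sequence, so these bounds sum to at most $C$. ∎

### 5.3. Proof of Lemma 3

The first assertion follows by expanding one factor of $P^2$. The second is trivial for $m=0$, so let $m\ge1$. Put
$$
\beta=\int_{|s|<h'}Q^2d\nu,\qquad G(r)=Dr+\int P(s)^2\min(1,r/|s|)\,d\nu(s).
$$
The function $G$ is nondecreasing and is at most $CD$ on $(0,1]$.

Let $r_0$ be the maximum of $h$ and the absolute values of the zeros of $P$. If $r_0>h$, moving a zero of absolute value $r_0$ to $[-h,h]$ multiplies the absolute value of its factor by at most $2h/(r_0+h)$ on $[-h,h]$. In all cases, then, $|P_{[h]}|\le(2h/r_0)|P|$ on $[-h,h]$, and
$$
\int_{|s|<h}P_{[h]}^2d\nu\le4(h/r_0)G(r_0).
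$$
It suffices to prove
$$
G(r_0)\le C(\beta+Dr_0/h'). \tag{18}
$$

This is immediate if $r_0\ge h'$. Otherwise, cut $[r_0,h']$ at the absolute values of the zeros of $Q$. There are at most $m+1$ resulting intervals $[r,r']$. We show that each satisfies
$$
G(r)\le\beta+C(r/r')G(r'). \tag{19}
$$
Iterating (19) and using $G(h')\le CD$ then gives (18).

If $r'\le4r$, (19) follows from monotonicity. Suppose $r'>4r$. Obtain $\tilde Q$ from $Q$ by moving all zeros of absolute value at least $r'$ to the origin. Then $|\tilde Q|\le|Q|$ on $\Omega=\{|s|\le r'/2\}$.

Both $P$ and $\tilde Q$ belong to $\mathcal Q_r$. Hence $\Delta=P-\tilde Q$ has degree less than $m$, and its coefficient of $s^i$ is at most $Cr^{m-i}$ in absolute value. Consequently,
$$
\Big|\int P\Delta\,d\nu\Big|\le CDr,\qquad |\Delta(s)|\le C\frac r{|s|}|P(s)|\quad\text{for }|s|\ge2r.
$$
Since $P^2\le\tilde Q^2+2P\Delta$,
$$
\int_\Omega P^2d\nu\le\beta+2\int P\Delta\,d\nu-2\int_{\Omega^c}P\Delta\,d\nu
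\le\beta+CDr+C\int_{\Omega^c}P^2\frac r{|s|}\,d\nu .
$$
The last expression, with a larger $C$, also bounds $G(r)$. On $\Omega^c$ we have $r/|s|\le2(r/r')\min(1,r'/|s|)$, and (19) follows. ∎

### 5.4. Proof of Proposition 1

Lemma 1 gives $E_f(\delta-\xi)\le f(0)\le E_f(\delta+\xi)$. Each endpoint therefore fails with probability at most $\alpha/2$.

The length is at most $2\xi_++z_{\alpha/2}(v_-+v_+)$, and $E_f\xi\ge0$. By independence and Lemma 1, the standard deviation of $\xi$ and both $v_\pm$ are at most $Cn^{-1/2}(\sum_j1/h_j)^{1/2}$. ∎

### 5.5. Proof of Theorem 1

We first show that the bias $b_g(h)$ can be realized by a local perturbation.

**Lemma 4.** *For $g\in F_k$ and $0<h\le1/8$, there is a function $u$ such that $g+u\in F_k$, $|u(0)|\ge c\,b_g(h)$ and $\|u\|_2\le Cb_g(h)h^{1/2}$.*

*Proof.* For $k=1$, replace $g$ on $(-h,h)$ by whichever of its two one-sided limits at the ends of this interval is farther from $g(0)$.

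Let $k\ge2$, and let $\mu_0$ be the restriction of $\mu_g$ to $(-h,h)$. We claim that any polynomials of degree less than $k$ with $P^-\le\varphi_0\le P^+$ on $[-2h,2h]$ satisfy
$$
\int(P^+-P^-)\,d\mu_0\ge c\,b_g(h). \tag{20}
$$

Put $P(s)=h^{1-k}(P^+-P^-)(hs)$. This polynomial is nonnegative on $[-2,2]$. Its maximum there, attained at some $t$, is at least $c$, because $\varphi_0$ has positive uniform distance on $[-2,2]$ from the polynomials of degree less than $k$.

Let $|s|\le1$. A zero $z$ of $P$ with $|z|\ge2$ satisfies $|s-z|\ge|t-z|/4$. The zeros with $|z|<2$ can be grouped into conjugate pairs or pairs of equal real zeros, and there are $r\le m$ such pairs. For each pair,
$$
|s-z|^2\ge(s-a)^2|t-z|^2/16,
$$
where $a$ is the point of $[-1,1]$ nearest to $z$. Multiplying these inequalities gives
$$
P(s)\ge cP(t)\prod_{i\le r}(s-a_i)^2\ge c\Big\{s^{m-r}\prod_{i\le r}(s-a_i)\Big\}^2 .
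$$
After rescaling, $P^+-P^-\ge ch^{\kappa-1}Q^2$ on $[-h,h]$ for some $Q\in\mathcal Q_h$. This proves (20).

On $C[-2h,2h]$, define the sublinear functional
$$
\Psi(\phi)=\inf\Big\{\int P\,d\mu_0:\ \deg P<k,\ P\ge\phi\Big\}.
$$
By the Hahn–Banach theorem, integration against $\mu_0$ extends from the polynomials of degree less than $k$ to a linear functional dominated by $\Psi$. Its value at $\varphi_0$ may be prescribed anywhere in $[-\Psi(-\varphi_0),\Psi(\varphi_0)]$. Such an extension is positive, and so is represented by a measure $\nu$ on $[-2h,2h]$.

By (20), this range has length at least $c\,b_g(h)$. We can therefore choose $\nu$ so that
$$
u(t)=\int\varphi_t\,d(\nu-\mu_0)
$$
satisfies $|u(0)|\ge c\,b_g(h)/2$. The function $g+u$ is continuous and has $k$th derivative $\mu_g-\mu_0+\nu\ge0$. Since $\nu$ and $\mu_0$ have the same moments up to order $k-1$, the function $u$ vanishes outside $[-2h,2h]$. Thus $g+u\in F_k$.

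Finally, let $Q$ attain (5). For $|t|\le2h$, inequality (10) and the equality of moments give
$$
|u(t)|\le(4h)^{\kappa-1}\int Q^2\,d(\nu+\mu_0)\le8b_g(h).
$$
This yields the $L_2$ bound. ∎

Write $L^*$, $\omega$ and $R$ for the three quantities in (7).

*The bound $L^*\ge c\omega$.* This is the two-point argument of Cai and Low (2004a). Suppose $g\in F_{k,d}$ and $\|g-f\|_2\le\varepsilon$. By the Neyman–Pearson lemma, every interval in $\mathcal I_\alpha(F_{k,d})$ contains $g(0)$ with $\mathsf P_f$-probability at least $1/2$. It thus contains both $f(0)$ and $g(0)$ with probability at least $0.3$. Hence $L^*\ge0.3\,\omega$.

*The bound $L^*\le CR$.* Apply Proposition 1 with the polynomials attaining (5). In particular, $\omega<\infty$.

*The bound $R\le C\omega$.* The function $v(t)=t_+^k-\int_Is_+^k\,ds$ belongs to $F_k$, has mean zero and satisfies $v(0)\ne0$. Adding a positive multiple of $\sum_jv(x_j)$ to $f$ shows that $\omega\ge c\varepsilon\sqrt d$.

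If $f_j+u_j\in F_k$ and $\sum_j\|u_j\|_2^2\le\varepsilon^2$, then $\sum_j\{u_j(x_j)-\bar u_j\}$ has $L_2$ norm at most $\varepsilon$. Hence
$$
\Big|\sum_ju_j(0)\Big|\le\omega+\varepsilon\sqrt d\le C\omega. \tag{21}
$$

Let $\lambda=\varepsilon^2/\omega$. Let $h_j$ be the largest $h\in\mathcal H$ with $b_j(h)\le\lambda/h$, and put $V=\sum_j1/h_j$. There are functions $u_j$ such that
$$
f_j+u_j\in F_k,\qquad |u_j(0)|\ge c\lambda/h_j,\qquad\|u_j\|_2^2\le\lambda^2/h_j .
$$
Indeed, if $h_j=1/8$, take $u_j\equiv\lambda$. Otherwise $b_j(2h_j)>\lambda/(2h_j)$, and we scale down the perturbation from Lemma 4, using the convexity of $F_k$.

Keep the $u_j$ whose values at $0$ have the sign with the larger total, and set the others to zero. Multiply them by $\min\{1,\varepsilon/(\lambda\sqrt V)\}$. Then (21) gives $\min(\lambda V,\varepsilon\sqrt V)\le C\omega$. With $x=\varepsilon\sqrt V/\omega$, this says that $\min(x^2,x)\le C$. Therefore
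$$
R(\mathbf h,f)\le\lambda V+\varepsilon\sqrt V=(x^2+x)\omega\le C\omega. \tag{22}
$$
This proves (7). Note that the bandwidths in (22) are equal when $b_1=\dots=b_d$.

*Proof of (8).* For every $\mathbf h$ we have $R(f_j)\le b_j(h_j)+\varepsilon h_j^{-1/2}$. Minkowski's inequality thus gives $\|w\|_2\le\sqrt2R$.

For the upper bound, let $h_j^*$ attain $w_j$ and choose
$$
h_j=\varepsilon^2w_j^{-q}\|w\|_q^{q-2}\le\varepsilon^2/w_j^2\le h_j^*.
$$
Then $\sum_j\varepsilon^2/h_j=\|w\|_q^2$. Since $\beta_{f_j}$ is nondecreasing and $(2-q)(\kappa-1)=q-1$,
$$
b_j(h_j)\le w_j(h_j/h_j^*)^{\kappa-1}\le w_j^q\|w\|_q^{1-q}.
$$
Summing gives $R\le2\|w\|_q$. Now use (7) and $w_j\asymp\ell_j$. ∎

### 5.6. Proof of Theorem 2

We compare two sparse mixtures. This method is familiar from Ingster and Suslina (2003) and, for linear functionals, from Cai and Low (2004b).

Let $s_i=(2i-1)/(2k)$ for $0\le i\le k$. Let $\nu_+$ put mass $\binom ki$ at $s_i$ for even $i$, and let $\nu_-$ do the same for odd $i$. These measures have equal moments up to order $k-1$.

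Let $\nu_0$ be the $m$-point Gauss quadrature measure of $\nu_+$, with $\nu_0=0$ if $m=0$. It is supported in $[-1,1]$ and has the same moments as $\nu_\pm$ up to order $2m-1$.

For $*\in\{+,-,0\}$, put $\psi_*(t)=\int\varphi_t\,d\nu_*$. The moment identities and the positions of the $s_i$ show that:

- $\psi_+-\psi_-$ is bounded and vanishes outside $[-1,1]$;
- $\psi_+(0)>0=\psi_-(0)$;
- $\psi_\pm-\psi_0$ vanishes for $t<-1$ and is a polynomial of degree at most $\kappa-1$ for $t>1$.

Let $g_*\in F_k$ be the function $n^{-1/2}h^{\kappa-1}\psi_*(t/h)$ minus its mean over $I$. When $h$ is below a small constant,
$$
\begin{gathered}
\sup_I|g_\pm-g_0|\le Cn^{-1/2},\qquad n\|g_+-g_-\|_2^2\le Ch^{2\kappa-1},\\
g_+(0)-g_-(0)\ge cn^{-1/2}h^{\kappa-1}.
\end{gathered} \tag{23}
$$
The measure $\mu_{g_*}$ is $n^{-1/2}h^{-2m}$ times the image of $\nu_*$ under $s\mapsto hs$. Hence
$$
b_{g_0}\equiv0,\qquad b_{g_\pm}\big(h/(2k)\big)=0,\qquad b_{g_\pm}(1/8)\le\int s^{2m}d\mu_{g_\pm}\le Cn^{-1/2}. \tag{24}
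$$

For a small constant $\gamma\le1/8$, choose
$$
h=\gamma(d/A^4)^{1/(2\kappa+1)},\qquad p=A^2h/d.
$$
The assumed range of $A$ gives $h\le\gamma$ and $p\le\gamma$. Also $dp^2h^{2\kappa-1}=\gamma^{2\kappa+1}$. Under the prior $\pi_\pm$, the components are independent, each equal to $g_\pm$ with probability $p$ and to $g_0$ otherwise.

Centered functions of different coordinates are orthogonal. Relative to the law at $\sum_jg_0(x_j)$, the two mixtures therefore have densities
$$
\prod_j(1-p+p\Lambda_j^\pm).
$$
Here $\Lambda_j^\pm$ is the Gaussian likelihood ratio for the shift $u_\pm=\sqrt n(g_\pm-g_0)$ in coordinate $j$, and the pairs $(\Lambda_j^+,\Lambda_j^-)$ are independent. Since $\|u_\pm\|_2\le C$,
$$
\begin{aligned}
E(\Lambda_j^+-\Lambda_j^-)^2
&=\big(e^{\|u_+\|_2^2/2}-e^{\|u_-\|_2^2/2}\big)^2+2e^{\langle u_+,u_-\rangle}\big(e^{\|u_+-u_-\|_2^2/2}-1\big)\\
&\le C\|u_+-u_-\|_2^2\le Ch^{2\kappa-1}.
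\end{aligned}
$$
Each factor of the densities is at least $1/2$. The chi-squared divergence between corresponding factors is thus at most $Cp^2h^{2\kappa-1}$, and that between the mixtures is at most $\exp(C\gamma^{2\kappa+1})-1$. Fix $\gamma$ so small that (23) holds and the total variation distance between the mixtures is at most $0.1$.

Let $N\sim\mathrm{Bin}(d,p)$ count the components equal to $g_\pm$. Condition both priors on
$$
N\le40dp,\qquad |N-dp|\le7\sqrt d .
$$
By the inequalities of Markov and Chebyshev, this event has probability at least $0.95$. The conditioned mixtures are therefore within $0.2$ in total variation.

On this event, (24) gives
$$
R(f)\le\varepsilon(8d+2kN/h)^{1/2}\le CA\varepsilon,\qquad R(f_j)\le C\varepsilon .
$$
By Theorem 1, both conditioned priors are supported on $\mathcal G(A)$ if $C_0$ is large enough.

By (23), under these priors $f(0)$ lies within $C\sqrt{d/n}$ of
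$$
\theta_\pm=d(1-p)g_0(0)+dp\,g_\pm(0).
$$
Moreover,
$$
\Delta:=\theta_+-\theta_-\ge cn^{-1/2}A^2h^\kappa\ge cn^{-1/2}A^{2/(2\kappa+1)}d^{\kappa/(2\kappa+1)} .
$$
The last expression is at least $c\,d^{1/(4\kappa+2)}\sqrt{d/n}$. Hence, for $d\ge d_0(k)$, we have $f(0)\ge\theta+\Delta/4$ under one prior and $f(0)\le\theta-\Delta/4$ under the other, where $\theta=(\theta_++\theta_-)/2$.

Under the first mixture, an interval in $\mathcal I_\alpha(\mathcal G(A))$ meets $[\theta+\Delta/4,\infty)$ with probability at least $0.8$. It meets $(-\infty,\theta-\Delta/4]$ with probability at least $0.6$. Its length is thus at least $\Delta/2$ with probability at least $0.4$. Similarly, under one of the two mixtures, any estimator has error at least $\Delta/4$ with probability at least $0.4$.

For $d<d_0$, apply the same argument to the constant functions $0$ and $n^{-1/2}/4$. Both belong to $\mathcal G(A)$, and their laws are within $0.2$ in total variation. ∎

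### 5.7. Proof of Theorem 3

The selection is independent of the third copy, so coverage follows from Proposition 1. Define
$$
B_j(S)=h_j(S)^{\kappa-1}\int\chi_{h_j(S)}Q_j(S)^2\,d\mu_{f_j},\qquad B(S)=\sum_jB_j(S).
$$
Proposition 1 also gives $E_fL(\mathrm{CI}_*)\le CE\{B(\hat S)+\hat S\}$.

*The choice of $S$.* Condition on the first copy. Then $\xi'(S)=B(S)+SZ_S$, where each $Z_S$ is a centered normal variable with variance at most $C$. Let
$$
a=\min_{S\in\mathcal S}\{B(S)+S\}
$$
be attained at $S_0$, and put $M=1+|Z_{S_0}|$. By (15), $\xi'(\hat S)_++\hat S\le aM$. Hence
$$
B(\hat S)+\hat S\le aM+\hat S|Z_{\hat S}|\le aM+\sum_{S\in\mathcal S}|Z_S|\min(S,a^2M^2/S).
$$
The term indexed by $S$ has conditional expectation at most $C\min(S,a^2/S)$. Since $\mathcal S$ is geometric, these bounds sum to at most $Ca$. Thus
$$
E_fL(\mathrm{CI}_*)\le C\,E\min_{S\in\mathcal S}\{B(S)+S\}. \tag{25}
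$$

*The bias.* Write $R=R(f)$, and fix deterministic bandwidths $h'_j$ with $R(\mathbf h',f)\le2R$. For given $j$ and $S$, put
$$
h=h_j(S),\qquad h''=\min(h_j',\hat h_j),\qquad D=\hat h_j^{1-\kappa}D_j(\hat h_j,\hat Q_j).
$$
Let $\nu$ be the image of $\hat h_j^{2m}\chi_{\hat h_j}\,d\mu_{f_j}$ under $s\mapsto s/\hat h_j$, and let $P(s)=\hat h_j^{-m}\hat Q_j(\hat h_js)$. The hypothesis of Lemma 3 holds with this $D$. Since $\chi_h\le\chi_{\hat h_j}\le1$, that lemma yields
$$
B_j(S)\le Cb_j(h_j')+CDh^\kappa/h''. \tag{26}
$$
Indeed, if $h\le h''$, use its second assertion with the polynomial attaining $\beta_{f_j}(h'')$, and note that $h^{\kappa-1}\beta_{f_j}(h'')\le b_j(h_j')$. If $h>h''$, its first assertion gives $B_j(S)\le CDh^{\kappa-1}$, which also implies (26).

We have $1/\hat h_j\le\hat\tau_j^2/\varepsilon^2$ and $q\kappa=2\kappa-1$. Lemma 2 and (14) therefore give
$$
Dh^\kappa\le\Gamma_j\hat\tau_j\Big(\frac{\hat\tau_j^2}{\varepsilon^2}\Big)^{\kappa-1}\Big(\frac{\varepsilon^2T}{S^2\hat\tau_j^q}\Big)^\kappa=\Gamma_j\varepsilon^2\frac{T^\kappa}{S^{2\kappa}} .
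$$
Also $\varepsilon^2/h''\le\varepsilon^2/h_j'+\hat\tau_j^2$. Summing (26), we obtain
$$
B(S)\le CR+C\frac{T^\kappa U}{S^{2\kappa}},\qquad U=\sum_j\Gamma_j\Big(\frac{\varepsilon^2}{h_j'}+\hat\tau_j^2\Big).
$$
Taking the smallest $S\in\mathcal S$ with $S^{2\kappa+1}\ge T^\kappa U$ shows that
$$
\min_{S\in\mathcal S}\{B(S)+S\}\le C\big\{R+\|\hat\tau\|_2+(T^\kappa U)^{1/(2\kappa+1)}\big\}.
$$

*The expected length.* Lemma 2, the Cauchy–Schwarz inequality and $\|w\|_2\le\sqrt2R$ give
$$
E\|\hat\tau\|_2\le CR,\qquad EU\le CR^2,\qquad ET\le C\|w\|_q^q .
$$
By (25) and Hölder's inequality,
$$
E_fL(\mathrm{CI}_*)\le CR+CR^{2/(2\kappa+1)}\|w\|_q^{(2\kappa-1)/(2\kappa+1)} .
$$
Since $R\le2\|w\|_q$, the second term absorbs the first. Theorem 1 now gives (16).

Finally, suppose that $k\le2$ and $b_1=\dots=b_d$. By (22), there is a common bandwidth $h'$ such that
$$
\sum_jb_j(h')+\varepsilon\sqrt{d/h'}\le CR.
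$$
Take the smallest $S\in\mathcal S$ with $S\ge\varepsilon\sqrt{d/h'}$. Then (14) gives $h_j(S)\le h'$ for every $j$. Since $Q_j(S)=1$, we have $B(S)\le\sum_jb_j(h')$, and hence $B(S)+S\le CR+\|\hat\tau\|_2$. The last assertion follows from (25) and Theorem 1. ∎
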